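# Limits of Local Search with Spare Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search gives a polynomial-time approximation scheme for the minimum hitting set problem for disks in the plane. With swaps of size $k$ its approximation ratio is $1+\Theta(1/\sqrt k)$. Only two finite values are known exactly: $8$ for $k=3$ and $4$ for $k=4$.

We determine the exact ratio of an entire hierarchy of local search algorithms. The search may pass through hitting sets with up to $w$ points more than the current solution. A move inserts one point or merges two hitting sets already found, and then discards points. For every $w\ge1$, the approximation ratio for disks is exactly $1+1/w$. The upper bound holds for every covering problem with planar exchange graphs. It follows from a sharp Hall-type theorem for planar bipartite graphs, proved by iterating Euler's formula, without separators. If merging is forbidden, the ratio is still $1+\Theta(1/w)$ for large $w$.

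We also settle the next case of ordinary local search: for $k=5$ the ratio for disks is exactly $16/5$. These results concern quality; we do not improve the running time of known approximation schemes.

## 1 Introduction

Let $P$ be a finite set of points and $\mathcal D$ a finite set of disks in the plane. A *hitting set* is a subset of $P$ that meets every disk of $\mathcal D$, and OPT denotes the smallest size of one. Computing OPT is NP-hard. Mustafa and Ray [16] showed that local search approximates it arbitrarily well, and Chan and Har-Peled [5] did the same for independent sets of pseudodisks. The method has since been applied to dominating sets in disk graphs [11], terrain guarding [14] and non-piercing regions [18].

These analyses share one plan. They join the computed solution to an optimal one by a planar bipartite *exchange graph*, and cut this graph into small pieces with separators. The constants obtained this way are far from the truth. Bus, Garg, Mustafa and Ray [4] therefore asked for the exact limits of the method.

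### 1.1 Local search.

A $(k,k-1)$-local search repeatedly replaces at most $k$ points of a hitting set by fewer points. For $k\le2$ its ratio is unbounded. Using Euler's formula, Bus *et al.* [4] proved that the ratio is exactly $8$ for $k=3$ and at most $5$ for $k=4$. Antunes, Mathieu and Mustafa [1] showed that the exact value for $k=4$ is $4$. Jartoux and Mustafa [13] proved that the general bound $1+O(1/\sqrt k)$ has the right order.

The number $k$ measures how *far* one must move to escape a local optimum. One can instead measure how *high* one must climb, the quantity that governs simulated annealing [12] and reconfiguration thresholds [7]. We combine this measure with the merging of two solutions, a standard step in heuristics for covering and routing [2, 6].

Fix an integer $w\ge1$ and a hitting set $S$. The hitting sets *reachable from $S$ with $w$ spare points* are defined recursively. The set $S$ is reachable. If $T_1,T_2$ are reachable, then so is every hitting set $T$ with $|T|\le|S|+w$ that is obtained by one of two moves:

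- **Exchange:** $T\subseteq T_1\cup\{p\}$ for some $p\in P$.
- **Merge:** $T\subseteq T_1\cup T_2$.

Call $S$ *$w$-stable* if no reachable hitting set is smaller than $S$. *Local search with $w$ spare points* replaces $S$ by a smaller reachable set until $S$ is $w$-stable. The *ratio* of a local search is the supremum of $|S|/\mathrm{OPT}$ over all instances and all solutions $S$ at which it can stop.

| Local search | Ratio for disks | Reference |
|---|---|---|
| $(2,1)$ | unbounded | [4] |
| $(3,2)$ | $8$ | [4] |
| $(4,3)$ | $4$ | [1] |
| $(k,k-1)$, large $k$ | $1+\Theta(1/\sqrt k)$ | [5, 13, 16] |
| $(5,4)$ | $16/5$ | This paper |
| $w$ spare points, every $w\ge1$ | $1+1/w$ | This paper |

Table 1: Summary of approximation ratios.

### 1.2 Our Contributions.

Our main result is that, measured by height, the limits of local search have a closed form.

**Theorem** (Proof in Section 3)**.** *For every $w\ge1$, local search with $w$ spare points, using exchanges and merges, has ratio exactly $1+1/w$ for hitting disks in the plane.*

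Thus one spare point gives ratio $2$, and ten give ratio $1.1$. The upper bound comes from a theorem on planar graphs. Let $G=(R,B,E)$ be bipartite, with red vertices $R$ and blue vertices $B$. For $Y\subseteq R$ put
$$\operatorname{cov}(Y)=\{b\in B: N_G(b)\subseteq Y\},\qquad \delta(Y)=|Y|-|\operatorname{cov}(Y)|.$$
Hall's condition fails for $B$ exactly when some $Y$ has $\delta(Y)<0$. The *$w$-buildable* sets are defined recursively: the empty set, the singletons, and every union $Y$ of two $w$-buildable sets that has $\delta(Y)\le w$.

**Theorem** (Proof in Section 2)**.** *Let $w\ge1$, and let $G$ be planar with $|B|>|R|$. If every $w$-buildable set has $\delta\ge0$, then*
$$|R|\ \ge\ w\,(|B|-|R|)+w^2+w+2 .$$

The construction in Section 3 shows that the coefficient $w$ is optimal for every $w$. For $w=1$ the conclusion is $|B|\le2|R|-4$, the count that [4] uses for blue vertices of degree at least three.

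We reduce $w$ to $w-1$ by an operation on plane graphs that we call the *shift*. The operation itself is known. It is a combinatorial form of Lee's passage from one order of Voronoi diagram to the next [15], and it appears as T-duality for reduced plabic graphs [10, 17]. Here it is combined with a contraction step, so that it applies to arbitrary planar graphs and controls buildable sets.

Section 3 also treats two restricted searches. For fixed $\eta>0$, the ratio $1+1/w+\eta$ is reached in polynomial time, although no faster than by ordinary local search. With exchanges alone, the ratio is $1+\Theta(1/w)$ for large $w$; we do not determine it exactly.

Finally we return to ordinary swaps.

**Theorem** (Proof in Section 3)**.** *The ratio of $(5,4)$-local search for hitting disks in the plane is exactly $16/5$.*

**Remark:** The upper bounds use nothing about disks except the exchange graph of Fact 1 below. They hold for every covering problem that has such graphs; see [11, 14, 16, 18] for examples. We prove tightness only for disks.

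## 2 Analysis of Planar Exchange Graphs

### Preparing for the proof.

A *map* is a connected multigraph $\Gamma$ embedded in the sphere, in which every face is bounded by a closed walk of length at most three and is colored black or white. Loops and parallel edges are allowed. Let $V$ be the vertex set, $n=|V|$, and $b$ the number of black faces. For $U\subseteq V$ define
$$\kappa(U)=|U|-\#\{\text{black faces with all vertices in }U\}.$$
The *excess* of $\Gamma$ is $y=b-n+1=1-\kappa(V)$.

In maps we build only connected sets. Singletons are $w$-buildable, and a union $U$ of two $w$-buildable sets is $w$-buildable if it induces a connected subgraph and $\kappa(U)\le w$. A map is *$w$-sound* if every $w$-buildable set has $\kappa\ge1$.

We will show that a $w$-sound map of positive excess has many vertices. The first lemma contracts a buildable set with $\kappa=1$.

**Lemma 1.** *Let $\Gamma$ be $w$-sound, and let $Z\neq V$ be $w$-buildable with $\kappa(Z)=1$. Let $C_1,\dots,C_s$ be the components of $\Gamma-Z$. Then there are $w$-sound maps $\Gamma_1,\dots,\Gamma_s$, where $\Gamma_i$ has $|C_i|+1$ vertices, whose excesses sum to $y$.*

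*Proof.* Both $C_i$ and $V\setminus C_i$ induce connected subgraphs. So the edges between them form a cycle in the dual graph, and a simple closed curve crossing exactly these edges separates the two sets. Collapse the side containing $V\setminus C_i$ to a single vertex $z$, and call the result $\Gamma_i$. Its faces correspond to the faces of $\Gamma$ with a vertex in $C_i$. They keep their colors and do not become longer.

Exactly $|Z|-1$ black faces have all their vertices in $Z$. Any other black face meets exactly one $C_i$, because distinct vertices of a face are adjacent. The excesses therefore sum to
$$b-(|Z|-1)-(n-|Z|)=y.$$

For $U\subseteq V(\Gamma_i)$, obtain $\pi(U)$ by replacing $z$, if present, with $Z$. This replacement adds $|Z|-1$ vertices and $|Z|-1$ black faces. Hence $\pi$ preserves $\kappa$. It also preserves unions and connectivity, and sends singletons to $w$-buildable sets. So it sends all $w$-buildable sets to $w$-buildable sets, and $\Gamma_i$ is $w$-sound. $\square$

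### The shift.

When nothing can be contracted, we lower $w$.

**Lemma 2.** *Let $\Gamma$ be a $w$-sound map with $y\ge1$ and no cut vertex. Suppose that every $w$-buildable set with at least two vertices has $\kappa\ge2$. Then $n\ge y+3$. If $w\ge2$, there is also a $(w-1)$-sound map $\Gamma'$ with $n-2y-4$ vertices and excess $y+2$.*

*Proof.* The vertex set of a black face with only one vertex would have $\kappa\le0$. With only two vertices it would be buildable and have $\kappa\le1$. So every black face has three distinct vertices. Since $b\ge n$, we get $n\ge3$.

**Step 1: making $\Gamma$ a triangulation.** As there is no cut vertex, one side of each loop contains no vertex. An innermost loop on that side bounds a face of length one. The two faces at this loop are white, and deleting it merges them into a white face of length at most two. We remove all loops in this way.

A face of length two is now white and bounded by two parallel edges. Delete one of them, and let the face beyond it keep its color. None of these deletions changes adjacency or $\kappa$. We may thus assume that every face is a triangle on three distinct vertices.

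There are $3n-6$ edges and $2n-4$ faces. From $b\le2n-4$ we get $n\ge y+3$. Assume from now on that $w\ge2$.

**Step 2: the black faces form trees.** A *patch* is a maximal set of black faces connected through shared edges. Order the $t$ faces of a patch so that each face after the first shares an edge with an earlier one. The first $i$ faces span at most $i+2$ vertices, so their vertex set has $\kappa\le2$. Adding one vertex at a time shows that the vertex set of the patch is $w$-buildable.

By hypothesis this set has $\kappa\ge2$, so it has exactly $t+2$ vertices. Each face after the first therefore brings one new vertex and two new edges. The patch has $2t+1$ edges.

Partition the edges of $\Gamma$ into *classes*. The edges of a patch form one class, and an edge between two white faces is a class by itself. The vertex set of every class is $w$-buildable. The number of classes is
$$n'=3n-6-2b=n-2y-4.$$

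**Step 3: constructing $\Gamma'$.** Draw the medial graph of $\Gamma$: place a node on every edge, and join the three nodes of each face by a triangle inside that face. Its faces are these triangles, together with one *vertex face* for each $v\in V$.

In the triangle drawn in each black face, delete one side and contract the other two. By Step 2 the contracted sides form a forest. The result is a connected plane multigraph with one vertex per class. Its faces are the vertex faces and the triangles drawn in white faces of $\Gamma$.

Color these triangles black. Cut the vertex faces by diagonals into faces of length at most three, and color those white. This is the map $\Gamma'$. It has $2n-4-b$ black faces, so its excess is
$$(2n-4-b)-(3n-6-2b)+1=y+2.$$

Every edge of $\Gamma'$ lies on or inside the vertex face of some $v$, and every class on that face contains an edge at $v$. Hence *classes adjacent in $\Gamma'$ share a vertex of $\Gamma$.*

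**Step 4: comparing the two maps.** For a set $U'$ of classes, let $\pi(U')\subseteq V$ be the set of endpoints of their edges. Write $\kappa'$ for the function $\kappa$ of $\Gamma'$. We claim that if $U'$ is nonempty, connected in $\Gamma'$, and not the set of all classes, then
$$\kappa(\pi(U'))\le\kappa'(U')+1. \tag{1}$$

Let $H$ be the subgraph of $\Gamma$ formed by the edges of these classes. It is connected by Step 3. Let $\beta$ be the number of black faces of $\Gamma$ in the corresponding patches, so that $H$ has $|U'|+2\beta$ edges. Let $\omega$ be the number of white faces of $\Gamma$ with all three edges in $H$, so that $\kappa'(U')=|U'|-\omega$.

All these $\beta+\omega$ faces are faces of $H$. There is at least one more, since $H$ misses an edge of $\Gamma$. Euler's formula gives
$$|\pi(U')|\le2+(|U'|+2\beta)-(\beta+\omega+1)=\kappa'(U')+1+\beta .$$
As $\kappa(\pi(U'))\le|\pi(U')|-\beta$, this proves (1).

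Now let $U'$ be $(w-1)$-buildable in $\Gamma'$. We show by induction on its construction that $\pi(U')$ is $w$-buildable. For a singleton this is Step 2. For a union, note that $\pi$ preserves unions and connectivity. Moreover $\kappa(\pi(U'))\le w$, either by (1) or, if $U'$ consists of all classes, because $\kappa(V)=1-y\le0$.

Since $\pi(U')$ is buildable and has at least two vertices, $\kappa(\pi(U'))\ge2$. In particular $\pi(U')\ne V$. So (1) applies and gives $\kappa'(U')\ge1$. Thus $\Gamma'$ is $(w-1)$-sound. $\square$

**Lemma 3.** *For $w\ge1$, every $w$-sound map with excess $y\ge1$ satisfies*
$$n-1\ge(2w-1)y+2w^2 .$$

*Proof.* We use induction on $w$ and, for fixed $w$, on $n$.

**Case 1: some $w$-buildable set $Z$ with $\kappa(Z)=1$ has at least two vertices or consists of a cut vertex.** Since $\kappa(V)\le0$, we have $Z\ne V$. Each map $\Gamma_i$ of Lemma 1 has fewer than $n$ vertices, and at least one has positive excess $y_i$. By induction,
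$$n-1\ge\sum_{i:\,y_i\ge1}|C_i|\ge\sum_{i:\,y_i\ge1}\big((2w-1)y_i+2w^2\big)\ge(2w-1)y+2w^2 .$$

**Case 2: there is no such set.** Then Lemma 2 applies. For $w=1$ it gives $n-1\ge y+2$, as required. For $w\ge2$, induction applied to $\Gamma'$ gives
$$n-1\ge(2y+4)+(2w-3)(y+2)+2(w-1)^2=(2w-1)y+2w^2 .\qquad\square$$

### From maps to bipartite graphs.

**Theorem 1.** *Let $w\ge1$, and let $G=(R,B,E)$ be a planar bipartite graph with $x=|B|-|R|\ge1$. If every $w$-buildable subset of $R$ has $\delta\ge0$, then $|R|\ge wx+w^2+w+2$.*

*Proof.* We use induction on $|R|$. Since $\delta(\emptyset)\ge0$, no blue vertex is isolated, and so $R\neq\emptyset$.

Suppose a nonempty buildable set $Z$ has $\delta(Z)=0$. Delete $Z$ and $\operatorname{cov}(Z)$; this preserves $x$. The value of $\delta$ at a set $Y$ of the new graph equals $\delta(Y\cup Z)$ in $G$. Hence, if $Y$ is buildable there, then $Y\cup Z$ is buildable in $G$. The new graph satisfies the hypothesis, and induction finishes the proof. We may therefore assume that
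$$\delta(Y)\ge1\quad\text{for every nonempty buildable }Y. \tag{2}$$
In particular, no blue vertex has degree one.

Suppose a blue vertex has exactly two neighbors $u,v$. Then $\{u,v\}$ is buildable, and by (2) it covers no other blue vertex. Contract the two edges into a new red vertex $z$ and merge parallel edges. This preserves $x$. Replacing $z$ by $\{u,v\}$ preserves $\delta$ and buildability, so induction applies again.

We may thus assume that all blue degrees are at least three. A planar bipartite graph on at least three vertices has $|E|\le2(|R|+|B|)-4$. Hence
$$t:=\sum_{b\in B}(\deg b-2)\le2|R|-4 .$$

Consider a blue vertex with neighbors $r_1,\dots,r_d$ in cyclic order, where $d\ge4$. Replace it by a path $b_1,a_1,b_2,\dots,a_{d-3},b_{d-2}$, in which the $b_i$ are blue and the $a_i$ are new red vertices. Join each $b_i$ to $r_{i+1}$, and also join $b_1$ to $r_1$ and $b_{d-2}$ to $r_d$. After all replacements we have a plane graph with $t$ blue vertices, each of degree three, and $|R|+t-|B|=t-x$ red vertices.

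Replace each blue vertex by a black triangular face on its three neighbors. Add edges outside these triangles until the graph is connected and all faces have length at most three. Color the remaining faces white. This is a map with $t-x$ vertices and excess $x+1$.

We claim that $\delta(U\cap R)\le\kappa(U)$ for every vertex set $U$ of the map. Fix a blue vertex of $G$, and consider the contribution to $\kappa(U)$ of its triangles and its vertices $a_i$.

- If all its triangles lie in $U$, the contribution is $-1$, and the blue vertex is covered by $U\cap R$.
- Otherwise fix a triangle not lying in $U$. Assign to each triangle in $U$ its vertex $a_i$ on the side of the path toward the fixed triangle. This assignment is injective, so the contribution is nonnegative.

This proves the claim. It follows that $U\cap R$ is $w$-buildable in $G$ whenever $U$ is $w$-buildable in the map. If $U\cap R\ne\emptyset$, then $\kappa(U)\ge1$ by (2). Otherwise $U$ contains no black triangle, and $\kappa(U)=|U|\ge1$. So the map is $w$-sound, and Lemma 3 gives
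$$2|R|-5-x\ \ge\ t-x-1\ \ge\ (2w-1)(x+1)+2w^2 .$$
Rearranging proves the theorem. $\square$

## 3 Analysis of Quality of Local Search

Geometry enters the upper bounds only through the following result.

**Fact 1** ([16])**.** *Let $S$ and $O$ be hitting sets for a set of disks, and put $R=O\setminus S$ and $B=S\setminus O$. There is a planar bipartite graph $G=(R,B,E)$ such that $(S\setminus X)\cup N_G(X)$ is a hitting set for every $X\subseteq B$.*

**Theorem 2.** *Every $w$-stable hitting set $S$ for a set of disks satisfies $|S|\le(1+1/w)\,\mathrm{OPT}$.*

*Proof.* Let $O$ be optimal, and let $G$ be as in Fact 1. For $Y\subseteq R$, the set
$$S_Y=(S\setminus\operatorname{cov}(Y))\cup Y$$
is a hitting set of size $|S|+\delta(Y)$. If $|Y|\le1$, it arises from $S$ by an exchange. Also $S_{Y_1\cup Y_2}\subseteq S_{Y_1}\cup S_{Y_2}$. Hence $S_Y$ is reachable whenever $Y$ is $w$-buildable, and stability gives $\delta(Y)\ge0$.

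By Theorem 1, $|S|-|O|=|B|-|R|\le|R|/w\le|O|/w$. $\square$

### The lower bound.

We first construct a graph. Let $L$ be a multiple of $w$, and let $R=\{0,\dots,L\}^2$. Write $(i,j)$ also for the unit square with that lower left corner. Whenever $i\equiv j\pmod w$, cut this square along its diagonal of slope $1$. Call the resulting triangles and the uncut squares *cells*.

Put a blue vertex in every cell of $[0,L]^2$ and join it to the corners of the cell. This gives a planar bipartite graph $G_L$ with
$$|R|=(L+1)^2,\qquad |B|=(1+1/w)L^2 .$$
Call a subset of $R$ *narrow* if it meets at most $w$ rows and at most $w$ columns, not necessarily consecutive.

**Lemma 4.** *If $Y$ is the union of two narrow sets and $\delta(Y)\le w$, then $Y$ is narrow and $\delta(Y)\ge0$.*

*Proof.* Write $Y=Y_1\cup Y_2$ with $Y_1,Y_2$ narrow, and extend the pattern of cells to the whole plane. For $i\equiv j\pmod w$, the *track* starting at $(i,j)$ consists of the lower right triangle of square $(i,j)$, the next $w-1$ squares to its right, and the upper left triangle of square $(i+w,j)$.

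A track has $w+1$ cells, separated by $w$ vertical unit segments. Its corners occupy the $w+2$ columns $i,\dots,i+w+1$. The tracks partition both the cells and the vertical unit segments. Call a track *full* if $Y$ covers all its cells, and let $h$ be the number of full tracks.

A *run* is a maximal set of vertically consecutive points of $Y$. If there are $\rho$ runs, then exactly $|Y|-\rho$ vertical unit segments have both ends in $Y$. In a track that is not full, assign to each covered cell its vertical side facing a fixed uncovered cell. This is an injection into such segments. In a full track, the cells outnumber the segments by one. Therefore
$$\delta(Y)\ge\rho-h. \tag{3}$$

Suppose $h\ge1$. Let $I_q$ be the set of columns in which at least $q$ full tracks start, so that $h=\sum_{q\ge1}|I_q|$. Let $C_q=\bigcup_{i\in I_q}\{i,\dots,i+w+1\}$. If $I_q\ne\emptyset$, then $|C_q|\ge|I_q|+w+1$.

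Tracks starting in the same column are vertical translates by multiples of $w$. So each column of $C_q$ contains $q$ points of $Y$ at pairwise distance at least $w$. If the column misses $Y_2$, it contains at most $w$ points of $Y$, and these $q$ points lie in different runs. Only $w$ columns can meet $Y_2$. Hence at least $|I_q|$ columns contain $q$ or more runs.

Every column of $C_1$ contains a run. Summing over $q$,
$$\rho\ \ge\ |C_1|+\sum_{q\ge2}|I_q|\ \ge\ h+w+1 .$$
By (3), this contradicts $\delta(Y)\le w$.

So $h=0$, and (3) gives $0\le\rho\le\delta(Y)\le w$. Thus $Y$ meets at most $w$ columns. The construction is symmetric in the two coordinates, so $Y$ also meets at most $w$ rows. $\square$

To pass from graphs to disks we use Delaunay realizability, as in [4].

**Lemma 5.** *The vertices of any planar bipartite graph can be placed in the plane so that, for each edge, some disk contains its endpoints and no other vertex.*

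*Proof.* By adding vertices and edges, make the graph a simple $2$-connected plane bipartite graph. In each face, with boundary $v_1,\dots,v_\ell$, insert a cycle $u_1,\dots,u_\ell$ and join $u_i$ to $v_i$ and $v_{i+1}$ (indices modulo $\ell$). Join one further vertex to all the $u_i$. Since $\ell\ge4$, every $3$-cycle of the resulting triangulation is a face. So the triangulation is $4$-connected.

Dillencourt and Smith [8] proved that every $4$-connected planar graph is the graph of a convex polytope inscribed in a sphere. A plane supporting this polytope exactly along an edge cuts off a cap whose only vertices are the two endpoints. Stereographic projection from one of the added vertices turns the caps of the original edges into disks. $\square$

**Theorem 3.** *For every $w\ge1$ and $\eta>0$, some set of points and disks has a $w$-stable hitting set of size at least $(1+1/w-\eta)\,\mathrm{OPT}$.*

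*Proof.* Apply Lemma 5 to $G_L$. Take $P=R\cup B$ and one disk for each edge. Both $R$ and $B$ are hitting sets, and $|B|/|R|\to1+1/w$ as $L\to\infty$. It remains to show that $B$ is $w$-stable.

A hitting set $T$ can omit a blue vertex only if it contains all neighbors of that vertex. Hence $|T|\ge|B|+\delta(T\cap R)$. In particular, every reachable $T$ has $\delta(T\cap R)\le w$.

We show by induction on the moves that $T\cap R$ is narrow and $|T|\ge|B|$. This holds for $T=B$. Singletons and subsets of narrow sets are narrow, so after either move $T\cap R$ is a union of two narrow sets. By Lemma 4 it is narrow and has $\delta\ge0$. $\square$

Theorems 2 and 3 together prove the main result.

### Restricted searches.

The family of reachable sets may be exponentially large. The next theorem bounds the search, and also shows what remains without merges. Unlike Theorem 2, it uses separators. The use of pathwidth in part (ii) follows [7].

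**Theorem 4.** *The following hold for hitting disks in the plane.*

*(i) For $0<\eta\le1$ there is $K=O(1/\eta^2)$ with the following property. If local search with $w$ spare points visits only sets that differ from $S$ in at most $K$ points, it has ratio at most $1+1/w+\eta$ and runs in time $(|P|+|\mathcal D|)^{O(K)}$.*

*(ii) For all sufficiently large $w$, local search with $w$ spare points and no merges has ratio between $1+1/w$ and $1+O(1/w)$.*

*Proof.* Let $S$ be a solution at which the search stops, and let $G$ and $S_Y$ be as in Theorem 2.

(i) The time bound follows by listing all sets within distance $K$ of $S$. By Frederickson's theorem [9], the vertices and edges of $G$ can be covered by subgraphs with at most $K$ vertices each, so that the vertices lying in several subgraphs number $O((|R|+|B|)/\sqrt K)$, counted with multiplicity.

Delete the shared blue vertices from each subgraph. Each remaining blue vertex keeps all its neighbors. The proof of Theorem 2, applied to one subgraph $(R_i,B_i)$, visits only permitted sets and gives $|B_i|\le(1+1/w)|R_i|$. Summing,
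$$|B|\le(1+1/w)|R|+O\big((|R|+|B|)/\sqrt K\big),$$
which proves (i).

(ii) The lower bound is Theorem 3. For the upper bound let $k=\lfloor\alpha w^2\rfloor$, where $\alpha>0$ is a small constant. By [5, 16], there is a constant $c$ such that, for large $k$, either $|B|\le(1+c/\sqrt k)|R|$ or some set of at most $k$ blue vertices violates Hall's condition. We rule out the second case.

In that case there is an inclusion-minimal $Y$ with $\delta(Y)<0$ and $|Y|<k$. Choose $X\subseteq\operatorname{cov}(Y)$ with $|X|=|Y|+1$. Planar graphs on $2k$ vertices have pathwidth $O(\sqrt k)$ [3]. So, for small $\alpha$, the graph on $X\cup Y$ has a path decomposition with bags of size at most $w$.

Order $Y$ by first appearance. Let $Y_i$ consist of its first $i$ vertices, and let $Q$ be the first bag containing the $i$th. The blue vertices appearing only after $Q$ are covered by $Y'=(Y\setminus Y_i)\cup(Q\cap Y)$. By the choice of $Y$ and $X$, there are at most $|Y'|+1$ of them.

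Hence at least $|X|-|Q\cap X|-|Y'|-1\ge|Y_i|-|Q|$ blue vertices appear only before $Q$. These are covered by $Y_i$, so $\delta(Y_i)\le w$. The sets $S_{Y_i}$ thus lead by exchanges to the smaller hitting set $S_Y$, a contradiction. $\square$

### Swaps of size five.

**Theorem 5.** *Let $G=(R,B,E)$ be a planar bipartite graph with $|N_G(X)|\ge|X|$ for all $X\subseteq B$ of size at most $5$. Then $|B|\le\frac{16}{5}|R|$, and the constant is optimal. The ratio of $(5,4)$-local search for disks is exactly $16/5$.*

*Proof.* The hypothesis says that $|\operatorname{cov}(Y)|\le|Y|$ whenever $|Y|\le4$. We use induction on $n=|R|$, the case $n\le4$ being immediate. A red vertex of degree at most three can be deleted together with its neighbors. So assume that all red degrees are at least four.

Represent each blue vertex of degree two by an edge between its neighbors. Represent each blue vertex of degree $d\ge3$ by a $d$-gon through its neighbors, cut by diagonals into $d-2$ triangles. Complete this to a loopless triangulation of the sphere on $R$, identifying the two sides of any face of length two. Parallel edges are allowed. Among all such triangulations, choose one with the fewest vertices of degree two.

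We claim that there is no such vertex. Otherwise let $v$ have degree two, with neighbors $a$ and $a'$. The set $\{v,a,a'\}$ covers at most three blue vertices, so $v$ lies on a $d$-gon with $d\ge4$. One face at $v$ is an ear of this polygon, cut off by a diagonal $aa'$. The other face at $v$ contains a second edge $aa'$. So $a$ and $a'$ have degree at least four, and flipping the diagonal reduces the number of vertices of degree two. This proves the claim.

Consequently two adjacent faces always have five distinct edges. For an edge $e$, let $Y_e$ be the set of at most four vertices of its two faces. Give each blue vertex one token for every $e$ such that $Y_e$ covers it, and two tokens for each triangle of its polygon. The total is at most
$$4(3n-6)+2(2n-4)<16n .$$
Every blue vertex receives at least five tokens:

- With degree one or two, its neighbors lie on one edge. It receives a token from each of the five edges of the two faces at that edge.
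- With degree three, it receives three tokens from its sides and two from its triangle.
- With degree four, it receives one token from its diagonal and four from its triangles.
- With degree at least five, it receives at least six tokens from its triangles.

Hence $5|B|\le16n$.

For tightness, take a $3$-connected cubic plane graph with $m$ vertices. Place a red *apex* on every edge, a red *corner* in every angle of every face, and a red *hub* in every face. Around each original vertex, the three apices and three corners form a hexagon. Triangulate each hexagon by joining its three corners, and join each hub to the apices and corners of its face.

This is a simple triangulation with $5m+2$ vertices, $10m$ faces and minimum degree at least five. Add a blue vertex of degree three for every face, and one of degree two for each of the $6m$ sides of the hexagons. Then $|B|=16m$.

Let $Y$ be a nonempty set of at most four red vertices. The hexagon sides form a graph of girth six, so $Y$ spans at most $|Y|-1$ of them. Three vertices span at most one face, and four vertices span at most two, as no vertex has degree three.

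A violation would therefore need four vertices spanning two faces and three hexagon sides. These sides would form a spanning tree of $Y$, so $Y$ would contain no hub. The two faces would then be the central triangle of a hexagon and one of its ears. But their four vertices span only two sides. So the hypothesis holds, and $|B|/|R|\to16/5$.

Finally, if $S$ admits no improving $(5,4)$-swap, its exchange graph with an optimal solution satisfies the hypothesis. Hence $|S|\le\frac{16}5\mathrm{OPT}$. Conversely, realize the graphs just constructed by Lemma 5, with one disk per edge. Removing a set $X$ from the hitting set $B$ forces the insertion of $N_G(X)$. So $B$ admits no improving $(5,4)$-swap, while $\mathrm{OPT}\le|R|$. $\square$
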